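\documentclass[11pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill $\Box$}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cT}{{\cal T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Three Portfolio Turnpikes in Regime-Switching Jump-Diffusion Markets with Interest Rates of Either Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
Portfolio turnpike theorems assume that the safe asset grows without bound. We determine what happens without this assumption. The market is a jump-diffusion with a nondegenerate Brownian part, convex trading constraints and coefficients driven by an independent finite Markov chain. We assume moment conditions on the jumps and a positive attainable expected return and risk premium. The utility is any nonconstant increasing concave function with power bounds at zero and infinity. Apart from one borderline case, we give a necessary and sufficient condition for the value function to become a power function as the horizon increases, and we show that optimal portfolios then converge. There are three possible limits. One is the classical limit, set by risk aversion at high wealth. Another is set by risk aversion at low wealth. The third does not depend on the utility, and it occurs for a large class of utilities as soon as the interest rate is negative in one regime. In the Black--Scholes market with $r<0$ it is the portfolio with volatility $\sqrt{-2r}$. For utilities strictly inside that class, the error in this market is of exact order $T^{-1}\ln T$, with a leading constant that is also free of preferences.

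\section{Introduction}

A turnpike theorem says that an investor with a distant horizon initially trades like an investor with a power utility. Consider the Black--Scholes market with interest rate $r$, volatility $\sigma$ and Sharpe ratio $\theta$, and let $A(T,x)$ be the optimal amount held in the stock when the wealth is $x$ and the time to the horizon is $T$. The theorem reads
\begin{equation}\label{classical}
\lim_{T\to\infty}A(T,x)=\frac{\theta}{\sigma(1-p)}\,x,
\end{equation}
where $p$ is the exponent of the power function that the utility $U$ resembles at high wealth.

Huberman and Ross (1983) relate this behavior, in discrete time, to regular variation of $U'$. Cox and Huang (1992) and Huang and Zariphopoulou (1999) prove it in continuous time. Dybvig et al.\ (1999) treat complete markets with dependent returns, and Guasoni et al.\ (2014) treat incomplete markets. Bian and Zheng (2015) allow utilities that are neither differentiable nor strictly concave and obtain an exponential convergence rate. Rates with consumption are given by Bian and Zheng (2019), and rates in complete factor models by Yamamichi (2025).

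All of these continuous-time results assume growth. Either $r$ is a positive constant, or the price of a long zero-coupon bond tends to zero, or the bank account is bounded below by a deterministic function that tends to infinity. Growth is what allows one to ignore preferences at low and moderate wealth. However, the relevant rate is the safe return in the unit in which utility is measured. It is net of inflation, of proportional fees and spending, and of the growth of any benchmark, so it may well be negative.

Bian and Zheng (2015) stress that their proof needs $r>0$, and their examples suggest that something different happens otherwise. They show that (\ref{classical}) fails for $U(x)=x\wedge H$, for which
\[
A(T,x)=\frac{He^{-rT}}{\sigma\sqrt T}\,\Phi'\big(\Phi^{-1}(xe^{rT}/H)\big),\qquad xe^{rT}<H,
\]
where $\Phi$ is the normal distribution function (see also Browne (1999)). For $r<0$ this expression tends to $x\sqrt{-2r}/\sigma$. The counterexample thus acquires a turnpike, and the limit involves neither $H$ nor the risk premium. We show that this is one case of a general classification.

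We work in a regime-switching jump-diffusion market with convex constraints, in which the regime is independent of the price noise and the Brownian part is nondegenerate (Assumption \ref{market}). This includes versions of both the L\'evy and the stochastic volatility models about which Bian and Zheng (2015) ask in their conclusions. Let $\lambda(p)$ be the exponential growth rate of $E[X_T^p]$ under the optimal strategy for the power utility with exponent $p<1$. The function $\lambda$ is strictly convex. Its minimum point $p_*$ is finite if the interest rate is negative in some regime, and is $-\infty$ otherwise. For a nonconstant, nondecreasing and concave $U$ with right derivative $U'$, set
\begin{equation}\label{indices}
p_\infty=\limsup_{x\to\infty}\frac{\ln(xU'(x))}{\ln x},\qquad
p_0=\liminf_{x\to0}\frac{\ln(xU'(x))}{\ln x},
\end{equation}
with $\ln0=-\infty$. Thus $1-p_\infty$ and $1-p_0$ measure relative risk aversion at high and at low wealth. We assume $p_\infty<1$ and $p_0>-\infty$. There are three cases, each with its own exponent $\hat p$.
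\begin{center}
\begin{tabular}{lll}
(I) & $p_\infty\le p_*\le p_0$ & $\hat p=p_*$\\[2pt]
(II) & $p_\infty>p_*$, and either $p_0\ge p_*$ or $\lambda(p_0)<\lambda(p_\infty)$ & $\hat p=p_\infty$\\[2pt]
(III) & $p_0<p_*$, and either $p_\infty\le p_*$ or $\lambda(p_\infty)<\lambda(p_0)$ & $\hat p=p_0$
\end{tabular}
\end{center}
They exclude one another and cover everything except the tie
\begin{equation}\label{tie}
p_0<p_*<p_\infty,\qquad \lambda(p_0)=\lambda(p_\infty).
\end{equation}
Let $u(T,x,i)$ be the value function in regime $i$, and $u_x$ its right derivative. We say that the {\it turnpike property} holds with exponent $p\in(-\infty,1)$ if, for every $i$, $u_x(T,1,i)>0$ for large $T$ and
\begin{equation}\label{TP}
\lim_{T\to\infty}\frac{u_x(T,x,i)}{u_x(T,1,i)}=x^{p-1},\qquad x>0.
\end{equation}
In the Black--Scholes market this is equivalent to (\ref{classical}) (Lemma \ref{equiv}).

Our main result is Theorem \ref{main}. In case (I) the turnpike property holds if and only if the interest rate is negative in some regime, with no further condition on $U$. In cases (II) and (III) it holds if and only if the upper or lower limit that defines $\hat p$ in (\ref{indices}) is a limit. The exponent is then $\hat p$, and nearly optimal portfolios converge to the optimal portfolio for that exponent, in probability in $L^2$ of every fixed time interval (Theorem \ref{portfolio}).

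Case (II) contains the classical conclusion, under a condition weaker than regular variation. In case (III) only preferences near zero wealth matter. In case (I) investors with quite different preferences choose the same portfolio. This can happen even when the bank account grows exponentially almost surely and $U$ is exactly a power utility at high wealth (Example \ref{exgrowth}). In the Black--Scholes market with $r<0$ and $p_\infty<p_*<p_0$, Theorem \ref{rate} gives
\[
\frac{A(T,x)}{x}=\frac{\sqrt{-2r}}{\sigma}-\frac{\ln(x\sqrt T/x_U)}{\sigma\sqrt{-2r}\;T}+o(1/T),
\]
where the utility enters only through an explicit constant $x_U$. In the tie (\ref{tie}) the turnpike property can fail even for a smooth utility for which both limits in (\ref{indices}) exist (Example \ref{extie}).

The exponent $p_*$ is known from large deviation criteria. Pham (2003), Stutzer (2003) and Hata et al.\ (2010) use power utilities, with exponents selected by such a minimization, to optimize the exponential rate of the probability of beating or missing a growth target. An exponential rate does not depend on what is done in a bounded time interval, so these results do not identify the initial portfolio. Geng and Zariphopoulou (2017) find, for forward performance criteria, a long-time limit that differs from the high-wealth limit. Their problem has no terminal utility and runs in the opposite direction of time.

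The dual HJB equation is in general nonlinear in our market, so the heat equation method of Bian and Zheng (2015) is not available. We instead add a drift of order $1/T$ to the Brownian motion, and transport a nearly optimal wealth process and a nearly optimal deflator together. The new pair starts from different initial values and still has a small duality gap, which gives (\ref{TP}). Such shifts go back to Bismut (1981) and are used for Harnack inequalities by Arnaudon et al.\ (2006). Deriving a ratio limit from exponential estimates is an idea of Chung and Erd\H os (1951) for random walks. We also use the myopic probabilities of Guasoni et al.\ (2014).

Section 2 describes the market and collects the facts on power utilities and duality. Section 3 proves the ratio limit under a growth condition on $U$. Section 4 proves the classification and the convergence of portfolios. Section 5 gives the convergence rate in the Black--Scholes market, and Section 6 concludes.

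\section{Market Model, Power Utilities and Duality}

Let $\xi$ be an irreducible continuous-time Markov chain on $\{1,\dots,d\}$ with generator $Q$ and a deterministic initial state. Let $W$ be an $n$-dimensional Brownian motion, and let $J^1,\dots,J^d$ be $n$-dimensional purely discontinuous L\'evy martingales with L\'evy measures $\nu_1,\dots,\nu_d$. These processes are independent. The sample space is the product of the Wiener space and a space carrying $(\xi,J)$, with the usual augmentation of the filtration generated by $(W,\xi,J)$.

When $\xi_{t-}=i$, the interest rate is $r_i\in\mathbb R$ and the excess returns of the stocks are
\[
dR_t=b_i\,dt+\sigma_i\,dW_t+dJ^i_t.
\]
A strategy is a predictable process $\pi$ with $\pi_t\in K_{\xi_{t-}}$ and $\int_0^T|\pi_t|^2dt<\infty$ a.s. The wealth it generates from unit capital satisfies
\[
dX^\pi_t=X^\pi_{t-}(r_{\xi_t}dt+\pi_t\cdot dR_t),\qquad X^\pi_0=1.
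\]

\begin{assumption}\label{market}
For every $i$ the following hold.
\begin{enumerate}
\item The matrix $\sigma_i$ is nonsingular and $\int|z|^2\nu_i(dz)<\infty$.
\item The set $K_i\subset\mathbb R^n$ is closed and convex. It contains $0$ and some $\pi$ with $\pi\cdot b_i>\max(0,-r_i)$.
\item For $\pi\in K_i$ we have $1+\pi\cdot z>0$ for $\nu_i$-a.e.\ $z$. For every $a>0$, the integral $\int_{\{\pi\cdot z<-1/2\}}(1+\pi\cdot z)^{-a}\nu_i(dz)$ is bounded on bounded subsets of $K_i$.
\end{enumerate}
\end{assumption}

The last condition is void without jumps, and it holds for lognormal jumps with $K_i=[0,1]$. The set $\cX$ of all processes $X^\pi$ is convex, and its elements and their left limits are strictly positive. Let $\cY$ be the set of {\it deflators}, that is, of nonnegative c\`adl\`ag adapted processes $Y$ on $[0,T]$ such that $Y_0\le1$ and $XY$ is a supermartingale for all $X\in\cX$.

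We write $C$ and $c$ for positive constants that do not depend on $T$ or on the strategy, and $f\asymp g$ if $cg\le f\le Cg$.

For $p<1$ let $\varphi_p(x)=(x^p-1)/p$, with $\varphi_0(x)=\ln x$. As usual for power utilities in L\'evy markets (see Nutz (2012)), define
\[
g_i(p,\pi)=r_i+\pi\cdot b_i-\frac{1-p}2|\sigma_i^\top\pi|^2+\int\big(\varphi_p(1+\pi\cdot z)-\pi\cdot z\big)\nu_i(dz).
\]
By Assumption \ref{market} and uniform integrability, $g_i$ and $\partial_pg_i$ are continuous on $(-\infty,1)\times K_i$. The function $g_i(p,\cdot)$ is strongly concave, so it has a unique maximizer $\pi_p(i)$ in $K_i$. This maximizer is nonzero by the second condition. Since the integral is nonpositive, the maximizer is locally bounded in $p$, hence continuous, and
\begin{equation}\label{gbound}
r_i\le g_i(p,\pi_p(i))\le r_i+\frac{|\sigma_i^{-1}b_i|^2}{2(1-p)}.
\end{equation}

For $a\in\mathbb R^d$ let $\rho(a)$ be the Perron eigenvalue of $Q+{\rm diag}(a)$. It is a smooth function of $a$, and
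\begin{equation}\label{FK}
E\exp\Big(\int_0^Ta_{\xi_t}dt\Big)\asymp e^{\rho(a)T}.
\end{equation}
Hence $\rho$ is convex and nondecreasing, and adding a constant to all the $a_i$ adds it to $\rho(a)$. Set
\[
\lambda_i(p)=p\,g_i(p,\pi_p(i)),\qquad \lambda(p)=\rho(\lambda_1(p),\dots,\lambda_d(p)),
\]
and let $f$ be a positive right eigenvector for $\lambda(p)$. Let $\hat X$ be the wealth of the strategy $\pi_p(\xi_{t-})$, and put
\[
\hat Y_t=e^{-\lambda(p)t}\hat X_t^{p-1}f(\xi_t)/f(\xi_0),\qquad M=\hat X\hat Y.
\]
The exponent to which the hats refer will be clear from the context.

\begin{lemma}\label{pair}
We have $\hat Y\in\cY$, and $M$ is a martingale. Under the probability $d\hat P=M_T\,dP$, the processes $X/\hat X$ and $Y/\hat Y$ are supermartingales for all $X\in\cX$ and $Y\in\cY$.
\end{lemma}

\noindent{\it Proof.} By It\^o's formula, the relative drift of $X^\pi\hat X^{p-1}$ in regime $i$ is
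\[
\lambda_i(p)+(\pi-\pi_p(i))\cdot\Big(b_i-(1-p)\sigma_i\sigma_i^\top\pi_p(i)+\int z\big((1+\pi_p(i)\cdot z)^{p-1}-1\big)\nu_i(dz)\Big).
\]
The second term is nonpositive by the first order condition for $\pi_p(i)$. Therefore
\begin{equation}\label{super}
X_t\hat X_t^{p-1}\exp\Big(-\int_0^t\lambda_{\xi_s}(p)ds\Big)
\end{equation}
is a supermartingale for every $X\in\cX$. It remains one when multiplied by a nonnegative martingale of the chain $\xi$, since the two have zero covariation. Taking the martingale $f(\xi_t)\exp(\int_0^t\lambda_{\xi_s}(p)ds-\lambda(p)t)$ shows that $\hat Y\in\cY$. For $X=\hat X$, the process (\ref{super}) has conditional mean one given $\xi$. Hence $EM_T=1$ and $M$ is a martingale. The last assertion holds because $MX/\hat X=X\hat Y$ and $MY/\hat Y=\hat XY$. \qed

\medskip
We shall often use the relation
\begin{equation}\label{density}
M_T\asymp e^{-\lambda(p)T}\hat X_T^p,
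\end{equation}
which is an equality when $d=1$. Together with Jensen's inequality for $(X_T/\hat X_T)^p$ under $\hat P$, it gives
\begin{equation}\label{power}
E\hat X_T^p\asymp e^{\lambda(p)T}\quad(p<1),\qquad \sup_{X\in\cX}EX_T^p\le Ce^{\lambda(p)T}\quad(0\le p<1).
\end{equation}
When $d=1$ we may take $C=1$, and in the same way $EX_T^p\ge e^{\lambda(p)T}$ for $p<0$.

\begin{lemma}\label{lambda}
The function $\lambda$ is strictly convex and continuously differentiable on $(-\infty,1)$, with $\lambda'(-\infty)=\min_ir_i$ and $\lambda'(1-)>0$. For each $p<1$,
\begin{equation}\label{moments}
\hat E\hat X_T^{\eps}\asymp e^{\chi(\eps)T},\qquad\mbox{where }\chi(\eps)=\eps\lambda'(p)+o(\eps)\mbox{ as }\eps\to0.
\end{equation}
In particular $\hat P(|\ln\hat X_T-\lambda'(p)T|>\eps T)\to0$ for every $\eps>0$.
\end{lemma}

\noindent{\it Proof.} By the envelope theorem, $\lambda_i$ is $C^1$ and $\lambda_i'(p)$ is the derivative at $a=p$ of $a\,g_i(a,\pi_p(i))$. Hence $\lambda$ is $C^1$. Conditioning on $\xi$ gives
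\[
E\hat X_T^a=E\exp\int_0^Ta\,g_{\xi_t}(a,\pi_p(\xi_t))dt,\qquad a<1.
\]
Now (\ref{moments}) follows from (\ref{FK}) and (\ref{density}), and the last assertion follows from Chebyshev's inequality.

To prove that $\lambda_i$ is strictly convex, consider the market with the single regime $i$ and $T=1$. Let $p_1<p_2$ and $p=(p_1+p_2)/2$. If $p_1\ge0$, then $\hat X_1$ is not constant, so
\[
e^{\lambda_i(p)}=E\hat X_1^p<(E\hat X_1^{p_1}\,E\hat X_1^{p_2})^{1/2}\le e^{(\lambda_i(p_1)+\lambda_i(p_2))/2}.
\]
If $p_2<0$, let $Z_j$ be the terminal wealth of the strategy $\pi_{p_j}(i)$, and let $\beta=p_1/(p_1+p_2)$. The inequality between the arithmetic and geometric means and the Cauchy--Schwarz inequality give
\[
e^{\lambda_i(p)}\le E(\beta Z_1+(1-\beta)Z_2)^p\le E\big[Z_1^{p_1/2}Z_2^{p_2/2}\big]\le e^{(\lambda_i(p_1)+\lambda_i(p_2))/2}.
\]
Equality throughout would force $Z_1=Z_2$ to be constant, which is false. Thus the $C^1$ function $\lambda_i$ is strictly convex on both sides of $0$, and so everywhere. By the properties of $\rho$, the same holds for $\lambda$.

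The difference $\rho(a)-\max_ia_i$ is bounded. Hence (\ref{gbound}) gives $\lambda(p)/p\to\min_ir_i$ as $p\to-\infty$, and by convexity this limit is $\lambda'(-\infty)$. Finally, $g_i(p,\pi)\to r_i+\pi\cdot b_i$ as $p\to1$. For $p$ near $1$ all the $\lambda_i(p)$ are therefore positive, and $\lambda(p)>0=\lambda(0)$. \qed

\medskip
We define
\[
p_*=\inf\{p<1:\lambda'(p)>0\}\in[-\infty,1).
\]
By Lemma \ref{lambda}, $p_*$ is finite if and only if $\min_ir_i<0$, and then $\lambda'(p_*)=0$.

\begin{assumption}\label{utility}
The function $U:(0,\infty)\to\mathbb R$ is concave, nondecreasing and not constant, and its indices (\ref{indices}) satisfy $p_\infty<1$ and $p_0>-\infty$.
\end{assumption}

Kinks, linear pieces, satiation and $U(0+)=-\infty$ are all allowed. Let $V(y)=\sup_{x>0}(U(x)-xy)$ and
\[
u(T,x,i)=\sup_{X\in\cX}E[U(xX_T)],\qquad \xi_0=i.
\]
We omit $i$ when it is fixed. The function $u$ is finite by (\ref{power}), and it is concave and nondecreasing in $x$. We use the standard dynamic programming principle at deterministic times $\tau\le T$: for every $X\in\cX$,
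\begin{equation}\label{DPP}
E[U(xX_T)]\le E[u(T-\tau,xX_\tau,\xi_\tau)]\le u(T,x,i).
\end{equation}

\begin{lemma}\label{duality}
For $y>0$ we have $\inf_{Y\in\cY}E[V(yY_T)]=\sup_{x>0}(u(T,x)-xy)$.
\end{lemma}

\noindent{\it Proof.} The inequality $\ge$ follows from the definition of $V$. For the converse, let ${\cal C}$ be the closure in probability of the set of nonnegative random variables dominated by some $X_T$, $X\in\cX$. Let ${\cal D}=\{\zeta\ge0:E[\zeta g]\le1\mbox{ for all }g\in{\cal C}\}$. The set ${\cal C}$ is convex, solid and closed, contains a positive constant, and is bounded in probability because $\hat Y_T\in{\cal D}$. By the bipolar theorem of Brannath and Schachermayer (1999), it is the polar of ${\cal D}$. Adding a small amount of the bank account and using Fatou's lemma shows that $\sup_{g\in{\cal C}}E[U(xg)]=u(T,x)$.

Theorem 3.1 of Kramkov and Schachermayer (1999) states that, for such a pair of sets, the primal value function over ${\cal C}$ and the dual value function over ${\cal D}$ are conjugate. It requires a finite primal value and a strictly increasing, strictly concave $C^1$ utility satisfying the Inada conditions. It therefore applies to
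\[
U^\beta(x)=\frac1\beta\int_0^\beta U(e^sx)ds+\frac{\beta\sqrt x}{1+\sqrt x},\qquad\beta>0.
\]
Since $U(x)\le U^\beta(x)\le U(e^\beta x)+\beta$, we obtain
\[
\inf_{\zeta\in{\cal D}}E[V(y\zeta)]\le\sup_{x>0}(u(T,x)-xe^{-\beta}y)+\beta.
\]
The supremum is a finite convex function of $e^{-\beta}y$, so we may let $\beta\to0$.

Finally, every $\zeta\in{\cal D}$ is the terminal value of a deflator. Strategies can be switched at any time $t$ on any event known at $t$. Hence the product of ${\rm ess\,sup}_{X\in\cX}E[\zeta X_T/X_t\,|\,{\cal F}_t]$ with any element of $\cX$ is a supermartingale, and the right-continuous regularization of this essential supremum belongs to $\cY$. \qed

\section{Turnpike Property under a Growth Condition}

In this section we fix $p<1$ and write $\lambda=\lambda(p)$, $w=\lambda'(p)$ and $q=p/(p-1)$. Let
\[
\omega_{p,\eps}(x)=x^pe^{\eps|\ln x|},
\]
which is submultiplicative in $x$. We assume that for every $\eps>0$ there is $C_\eps$ such that
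\begin{equation}\label{G}
xU'(x)\le C_\eps\,\omega_{p,\eps}(x),\qquad x>0.
\end{equation}
This is the same as $p_\infty\le p\le p_0$. We add a constant to $U$ so that $U(0+)=0$ if $p>0$, $U(\infty)=0$ if $p<0$, and $U(1)=0$ if $p=0$. Then, for every $\eps>0$,
\begin{equation}\label{UV}
|U(x)|\le C_\eps\,\omega_{p,\eps}(x),\qquad |V(y)|\le C_\eps\,\omega_{q,\eps}(y).
\end{equation}
The first bound follows by integration. The lower bound on $V$ follows by taking $x=y^{1/(p-1)}$ in its definition. For the upper bound, $V\le0$ if $p<0$. If $p\ge0$, use $U(x)\le C(x^{p+\eps}+x^{(p-\eps)^+})$ and the fact that $\sup_x(Cx^a-xy/2)$ is a multiple of $y^{a/(a-1)}$ for $0\le a<1$.

The first lemma shows that events of exponentially small $\hat P$-probability can be neglected, provided that wealth and deflator are bounded below by multiples of $\hat X$ and $\hat Y$.

\begin{lemma}\label{tail}
Assume (\ref{G}). There is $\kappa>0$ with the following property. For $\eps,\eta>0$ there is $C$ such that, for every event $B$, all $x,y>0$ and every random variable $N\ge\eta$ with $\hat EN\le1/\eta$,
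\begin{align*}
E\big[|U(xN\hat X_T)|1_B\big]&\le Ce^{(\lambda+\eps)T}\omega_{p,\eps}(x)\hat P(B)^\kappa,\\
E\big[|V(ye^{\lambda T}N\hat Y_T)|1_B\big]&\le Ce^{(\lambda+\eps)T}\omega_{q,\eps}(y)\hat P(B)^\kappa.
\end{align*}
Moreover,
\begin{equation}\label{upper}
|u(T,x)|+xu_x(T,x)\le C_\eps e^{(\lambda+\eps)T}\omega_{p,\eps}(x),\qquad x>0.
\end{equation}
\end{lemma}

\noindent{\it Proof.} Choose $a$ with $\max(p,q)<a<1$, so that $a>0$, and let $\kappa=(1-a)/2$. For small $\eps'\le\eps$, both $\omega_{p,\eps'}(N)$ and $\omega_{q,\eps'}(N)$ are at most $CN^a$, because $N\ge\eta$. Also $(e^{\lambda T}\hat Y_T)^q\asymp\hat X_T^p$. By (\ref{UV}) and (\ref{density}), the two expectations are at most $\omega_{p,\eps}(x)$ and $\omega_{q,\eps}(y)$, respectively, times
\[
Ce^{\lambda T}\hat E\big[N^ae^{(2-p)\eps'|\ln\hat X_T|}1_B\big]
\le Ce^{\lambda T}(\hat EN)^a\big(\hat Ee^{(2-p)\eps'|\ln\hat X_T|/\kappa}\big)^\kappa\hat P(B)^\kappa.
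\]
By (\ref{moments}), the factor involving $\hat X_T$ is at most $Ce^{\eps T}$ if $\eps'$ is small enough. For (\ref{upper}), use
\[
E[U(x\hat X_T)]\le u(T,x)\le\sup_{X\in\cX}E[U(x(X_T+\hat X_T))]
\]
and $xu_x(T,x)\le2(u(T,x)-u(T,x/2))$. \qed

\medskip
We next need a lower bound on the marginal value. Suppose the investor receives a second amount $x$ and invests it in $\hat X$ up to time $\tau\le T$. By (\ref{DPP}) and concavity,
\begin{align*}
xu_x(T,x)&\ge u(T,2x)-u(T,x)\\
&\ge\inf_{X\in\cX}E\big[x\hat X_\tau\,u_x(T-\tau,x(X_\tau+\hat X_\tau),\xi_\tau)\big].
\end{align*}
With (\ref{density}) this gives
\begin{equation}\label{lower}
u_x(T,x)\ge ce^{\lambda(p)\tau}\inf_{X\in\cX}\hat E\big[\hat X_\tau^{1-p}u_x(T-\tau,5x\hat X_\tau,\xi_\tau)1_{\{X_\tau\le4\hat X_\tau\}}\big],
\end{equation}
where $c$ does not depend on $\tau$. By Lemma \ref{pair}, the event in (\ref{lower}) has $\hat P$-probability at least $3/4$. Inequality (\ref{lower}) does not use (\ref{G}) and holds for every exponent $p<1$.

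We call a sequence of horizons $T\to\infty$ {\it good} if there are wealth levels $k_T$ such that
\begin{equation}\label{good}
\ln k_T=wT+o(T),\qquad \ln U'(k_T)\ge(p-1)wT-o(T).
\end{equation}
If $w=0$, every sequence is good: take for $k_T$ a fixed point at which $U'>0$.

\begin{lemma}\label{size}
Assume (\ref{G}). Along a good sequence, $u_x(T,x_T)=e^{\lambda T+o(T)}$ whenever $\ln x_T=o(T)$.
\end{lemma}

\noindent{\it Proof.} The upper bound is (\ref{upper}). For the lower bound take $p'<p$, $w'=\lambda'(p')$ and $0<\eps<w-w'$. Apply (\ref{lower}) with $\tau=T$ and the exponent $p'$, to which the hats now refer. By Lemma \ref{lambda}, the event
\[
\{X_T\le4\hat X_T,\ |\ln\hat X_T-w'T|\le\eps T\}
\]
has $\hat P$-probability at least $1/2$ for large $T$, uniformly in $X$. On this event $5x_T\hat X_T\le k_T$ for large $T$. Hence
\[
u_x(T,x_T)\ge ce^{\lambda(p')T+(1-p')(w'-\eps)T}U'(k_T).
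\]
Use (\ref{good}), and let $\eps\to0$ and $p'\to p$. \qed

\medskip
We now introduce the shift. Fix $\delta\in\mathbb R$ and define, on $[0,T]$,
\[
h_t=\frac\delta T\,\frac{\sigma_i^\top\pi_p(i)}{|\sigma_i^\top\pi_p(i)|^2}\ \mbox{ when }\xi_{t-}=i,\qquad L=\int_0^\cdot h_t\cdot dW_t,\qquad D={\cal E}(L),
\]
where ${\cal E}$ is the stochastic exponential. Then $[L]_T\le C/T$ and
\begin{equation}\label{cov}
[\ln\hat X,L]_T=\delta,\qquad[\ln\hat Y,L]_T=(p-1)\delta.
\end{equation}
Let $\Theta$ be the map of the sample space that replaces $W$ by $W+\int_0^{\cdot\wedge T}h_tdt$ and leaves $(\xi,J)$ unchanged. Since $h$ depends only on $\xi$, the map $\Theta$ is a bijection that preserves the filtration. The Cameron--Martin formula, applied conditionally on $(\xi,J)$, gives
\begin{equation}\label{CM}
E[F\circ\Theta]=E[D_TF].
\end{equation}
Call a semimartingale {\it positive} if it and its left limits are strictly positive. For such a process $Z$ set
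\[
\cT Z=\big(Ze^{-[\ln Z,L]}\big)\circ\Theta.
\]

\begin{lemma}\label{shift}
The map $\cT$ sends $\cX$ onto $\cX$, and it sends positive elements of $\cY$ into $\cY$.
\end{lemma}

\noindent{\it Proof.} We have $R\circ\Theta=R+\int\sigma_{\xi}h\,dt$ and $[\ln X^\pi,L]=\int\pi\cdot\sigma_\xi h\,dt$. Hence $\cT X^\pi=X^{\pi\circ\Theta}$, which proves the first assertion.

Let $Z$ be a positive supermartingale, and write $Z=Z_0{\cal E}(H)$ with $H$ a local supermartingale. Since $L$ is continuous, $[\ln Z,L]=[H,L]$, and Yor's formula gives
\[
DZe^{-[\ln Z,L]}=Z_0{\cal E}(H+L).
\]
This is a positive local supermartingale, hence a supermartingale. Thus $Ze^{-[\ln Z,L]}$ is a supermartingale under $D_T\,dP$, and by (\ref{CM}) $\cT Z$ is a supermartingale under $P$.

Now let $Y\in\cY$ be positive and let $X\in\cX$. Write $X=\cT X'$ with $X'\in\cX$. The map $\cT$ is multiplicative, so $X\,\cT Y=\cT(X'Y)$ is a supermartingale. \qed

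\begin{lemma}\label{sqrt}
If $N$ is a positive supermartingale, then so is $N^{1/2}\exp([\ln N]^c/8)$, where $[\,\cdot\,]^c$ is the continuous part of the quadratic variation.
\end{lemma}

\noindent{\it Proof.} Write $N=N_0{\cal E}(H)$. By It\^o's formula, the stochastic logarithm of the process in question is
\[
\tfrac12H+\sum\big(\sqrt{1+\Delta H}-1-\tfrac12\Delta H\big).
\]
The terms of the sum are nonpositive, so this is a local supermartingale. \qed

\medskip
We can now prove the main result of this section.

\begin{theorem}\label{ratio}
Let Assumptions \ref{market} and \ref{utility} and condition (\ref{G}) hold. Let $T\to\infty$ along a good sequence, and let $\ln x_T=o(T)$. Then, in every initial regime and locally uniformly in $a>0$,
\[
\psi_T(a):=\frac{u(T,ax_T)-u(T,x_T)}{x_Tu_x(T,x_T)}\to\varphi_p(a),\qquad\frac{u_x(T,ax_T)}{u_x(T,x_T)}\to a^{p-1}.
\]
\end{theorem}

\noindent{\it Proof.} Write $x=x_T$ and $y=u_x(T,x_T)$, so that $y=e^{\lambda T+o(T)}$ by Lemma \ref{size}. Fix $a=e^\delta$ and $\eta\in(0,1]$.

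{\it Step 1: a nearly optimal pair.} Since $y$ is a supergradient of $u(T,\cdot)$ at $x$, Lemma \ref{duality} gives $X\in\cX$ and $Y\in\cY$ with
\[
E[V(yY_T)-U(xX_T)]\le-(1-\eta)xy.
\]
Put
\[
\bar X=X+\eta\hat X,\qquad\bar Y=Y+\eta\hat Y,\qquad F=V(y\bar Y_T)-U(x\bar X_T).
\]
The function $U$ is nondecreasing and $V$ is nonincreasing. Also $F\ge-xy\bar X_T\bar Y_T$, so $EF^-\le4xy$. Therefore
\begin{equation}\label{F}
EF\le-(1-\eta)xy,\qquad E|F|\le8xy.
\end{equation}

{\it Step 2: the shift acts on $(\bar X,\bar Y)$ almost as it does on $(\hat X,\hat Y)$.} Let $G$ be the event on which
\[
|[\ln\bar X,L]_T-\delta|\le\eta,\qquad|[\ln\bar Y,L]_T-(p-1)\delta|\le\eta,\qquad|\ln D_T-p\delta|\le\eta.
\]
We claim that, with constants depending on $\delta$ and $\eta$,
\begin{equation}\label{bad}
\hat P(G^c)+\hat P(\Theta^{-1}G^c)\le Ce^{-cT}.
\end{equation}
Let $N$ be $\bar X/\hat X$ or $\bar Y/\hat Y$. It is a $\hat P$-supermartingale with $N\ge\eta$ and $N_0\le2$. Lemma \ref{sqrt} gives
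\[
\hat E\exp([\ln N]^c_T/8)\le(2/\eta)^{1/2}.
\]
By the Kunita--Watanabe inequality, $[\ln N,L]_T^2\le C[\ln N]_T^c/T$. In view of (\ref{cov}), the first two conditions in $G$ fail with exponentially small $\hat P$-probability.

By Girsanov's theorem, $\hat L=L-[\ln M,L]$ is a continuous $\hat P$-martingale. Its quadratic variation is at most $C/T$, and (\ref{cov}) gives
\[
\ln D_T-p\delta=\hat L_T-[L]_T/2.
\]
So the third condition also fails with exponentially small probability, and $\hat ED_T^2\le C$ for $T\ge1$. Finally $M_T\circ\Theta=e^{p\delta}M_T$, so (\ref{CM}) gives
\[
\hat P(\Theta^{-1}G^c)=e^{-p\delta}\hat E[D_T1_{G^c}]\le C\hat P(G^c)^{1/2}.
\]
This proves (\ref{bad}).

{\it Step 3: the shifted pair.} Define
\[
X'=a(e^\eta\,\cT\bar X+\eta\hat X),\qquad Y'=a^{p-1}(e^\eta\,\cT\bar Y+\eta\hat Y),
\]
and $F'=V(yY_T')-U(xX_T')$. Let $c_\eta=e^\eta(1+\eta)+\eta$. By Lemma \ref{shift} and convexity, $X'\in c_\eta a\,\cX$ and $Y'\in c_\eta a^{p-1}\cY$.

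On $\Theta^{-1}G$ we have $X'_T\ge\bar X_T\circ\Theta$ and $Y'_T\ge\bar Y_T\circ\Theta$, hence $F'\le F\circ\Theta$. Lemma \ref{tail} applies to each of $\bar X,\bar Y,X',Y'$. Together with (\ref{bad}) and the sizes of $x$ and $y$, it gives
\[
E[|F|1_{G^c}]+E[|F'|1_{\Theta^{-1}G^c}]=o(xy).
\]
By (\ref{CM}) and the third condition in $G$,
\[
EF'\le E[D_TF1_G]+o(xy)\le a^p\big(EF+(e^\eta-1)E|F|\big)+o(xy).
\]
Using (\ref{F}) and $e^\eta-1\le2\eta$, we get $EF'\le-(1-18\eta)a^pxy$ for large $T$.

{\it Step 4: the limit.} For every $a'>0$,
\[
u(T,a'x)\le E[V(yY_T')]+c_\eta a^{p-1}a'xy,\qquad u(T,c_\eta ax)\ge E[U(xX_T')].
\]
Subtracting, we find that for large $T$
\begin{equation}\label{tangent}
\psi_T(a')-\psi_T(c_\eta a)\le c_\eta a^{p-1}a'-(1-18\eta)a^p,\qquad a'>0.
\end{equation}
The functions $\psi_T$ are concave and nondecreasing, with $\psi_T(1)=0$ and $\psi_T(a')\le a'-1$. Since $a$ is arbitrary, (\ref{tangent}) with $a'=1$ bounds them below at every point. Every subsequence therefore has a further subsequence that converges locally uniformly to a finite concave function $\psi$. Letting $T\to\infty$ and then $\eta\to0$ in (\ref{tangent}) gives
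\[
\psi(a')-\psi(a)\le a^{p-1}(a'-a),\qquad a,a'>0.
\]
Thus $a^{p-1}$ is a supergradient of $\psi$ at every $a$, and $\psi=\varphi_p$. The derivatives converge because the $\psi_T$ are concave and the limit is $C^1$. \qed

\section{Necessary and Sufficient Conditions}

If $p_0<p_\infty$, no exponent satisfies (\ref{G}). We deal with this by splitting the utility. Suppose that $U=\sum_jU_j$ is a finite sum of concave nondecreasing functions with value functions $u_j$. If $\beta_j>0$ and $\sum_j\beta_j=1$, then
\begin{equation}\label{sandwich}
\sum_ju_j(T,\beta_jx)\le u(T,x)\le\sum_ju_j(T,x).
\end{equation}
For the first inequality, divide the capital into accounts of sizes $\beta_jx$ and note that the total wealth exceeds the wealth in each account. For $k>0$, the {\it upper part} and the {\it lower part} of $U$ at $k$ are the concave functions with derivatives
\[
\min(U',U'(k))\qquad\mbox{and}\qquad(U'-U'(k))^+.
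\]
Their sum is $U$ up to a constant. Additive constants do not affect $u_x$, so we normalize each part as is convenient.

The next lemma is used for necessity.

\begin{lemma}\label{necess}
Suppose the turnpike property holds with exponent $p$, and let $\eps>0$. There is $\tau>0$ such that $\min_iu_x(T,1,i)\ge e^{(\lambda(p)-\eps)T}$ for all large multiples $T$ of $\tau$.
\end{lemma}

\noindent{\it Proof.} Let $m(T)=\min_iu_x(T,1,i)$. For fixed $\tau$, choose a compact interval in $(0,\infty)$ that contains $\hat X_\tau$ with $\hat P$-probability at least $3/4$. The convergence in (\ref{TP}) is locally uniform by monotonicity. For large $T$ and $\hat X_\tau$ in this interval, we thus have
\[
\hat X_\tau^{1-p}u_x(T-\tau,5\hat X_\tau,\xi_\tau)\ge\tfrac125^{p-1}m(T-\tau).
\]
Then (\ref{lower}) gives $m(T)\ge ce^{\lambda(p)\tau}m(T-\tau)>0$ for large $T$, with $c$ independent of $\tau$. Choose $\tau$ with $c>e^{-\eps\tau}$ and iterate. \qed

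\medskip
Recall the cases (I)--(III) and the exponent $\hat p$ from Section 1.

\begin{theorem}\label{main}
Let Assumptions \ref{market} and \ref{utility} hold.
\begin{enumerate}
\item In case (I), the turnpike property holds if and only if $\min_ir_i<0$.
\item In case (II), it holds if and only if $\ln U'(x)/\ln x$ converges as $x\to\infty$.
\item In case (III), it holds if and only if $\ln U'(x)/\ln x$ converges as $x\to0$.
\end{enumerate}
Whenever it holds in one of these cases, its exponent is $\hat p$.
\end{theorem}

\noindent{\it Proof.} First consider case (I) with $\min_ir_i\ge0$. Then $p_\infty=p_*=-\infty$ and $\lambda$ is strictly increasing. Given any $p<1$, condition (\ref{G}) holds for every exponent $p'<\min(p,p_0)$. Since $\lambda(p')<\lambda(p)$, estimate (\ref{upper}) and Lemma \ref{necess} rule out the turnpike property with exponent $p$.

In the rest of the proof $p=\hat p$ is finite and $w=\lambda'(p)$. We have $w=0$ in case (I), $w>0$ in case (II) and $w<0$ in case (III).

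{\it Step 1: the dominant part.} We write $U=U_1+U_2$, where $U_1$ satisfies (\ref{G}) with exponent $p$, and $U_2$ is either zero or satisfies (\ref{G}) with an exponent $p'<1$ such that $\lambda(p')<\lambda(p)$.

In case (I), take $U_1=U$.

In case (II), let $U_1$ be the upper part and $U_2$ the lower part of $U$ at $1$. Here $U_1$ is linear near zero and $U_2$ is constant near infinity, so we only need $p'\le p_0$ and $\lambda(p')<\lambda(p)$. If $p_0>p_*$, take $p'$ strictly between $p_*$ and $\min(p_0,p)$. Otherwise take $p'=p_0$.

In case (III), let $U_1$ be the lower part and $U_2$ the upper part of $U$ at $1$, and take $p'=\max(p_\infty,p_*)$. Since $p_0<1$, we have $U'(0+)=\infty$ and $U_1'(x)/U'(x)\to1$ as $x\to0$.

{\it Step 2: sufficiency and the value of the exponent.} In case (I), every sequence of horizons is good for $U_1$. In cases (II) and (III), choose wealth levels $k$ along which the upper or lower limit in (\ref{indices}) is attained. The horizons $T=(\ln k)/w$ then form a good sequence for $U_1$. If the limit exists, every sequence is good, with $k_T=e^{wT}$.

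Let $m_T(i)=\partial_xu_1(T,1,i)$ and
\[
\bar u_T(x,i)=\frac{u(T,x,i)-u_1(T,1,i)}{m_T(i)}.
\]
Along a good sequence $m_T(i)=e^{\lambda(p)T+o(T)}$. Hence (\ref{upper}), applied to $U_2$ with a small $\eps$, gives
\begin{equation}\label{small}
|u_2(T,x,i)|\le o(1)\,m_T(i)\,\omega_{p',\eps}(x)\qquad\mbox{uniformly in }x>0.
\end{equation}
By (\ref{sandwich}) and Theorem \ref{ratio}, all limit points of $\bar u_T(x,i)$ lie between $\varphi_p(\beta x)$ and $\varphi_p(x)$, for every $\beta\in(0,1)$. Therefore
\begin{equation}\label{ubar}
\bar u_T(x,i)\to\varphi_p(x).
\end{equation}
By concavity the convergence is locally uniform and the derivatives converge. So (\ref{TP}) holds along every good sequence, which proves sufficiency. Since a good sequence always exists, no exponent other than $\hat p$ is possible.

{\it Step 3: necessity in cases (II) and (III).} Suppose that the limit does not exist. Then there are $\alpha\in(0,1)$ and points $x_n$, tending to $\infty$ in case (II) and to $0$ in case (III), such that
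\[
x_nU_1'(x_n)\le x_n^pe^{-3(1-p)\alpha\ell_n},\qquad\ell_n=|\ln x_n|.
\]
Put $k_n=x_ne^{\alpha\ell_n}$. We claim that, for each small $\eps>0$,
\begin{equation}\label{dip}
xU_1'(x)\le Ce^{-\eps\alpha\ell_n/2}\,x^pe^{\eps|\ln(x/k_n)|},\qquad x>0,
\end{equation}
with $C$ independent of $n$. If $|\ln(x/k_n)|\le\alpha\ell_n$, then $x_n\le x\le x_ne^{2\alpha\ell_n}$, and the monotonicity of $U_1'$ gives $xU_1'(x)\le x^pe^{-(1-p)\alpha\ell_n}$. If $|\ln(x/k_n)|>\alpha\ell_n$, then $|\ln x|\le(1+2/\alpha)|\ln(x/k_n)|$, and (\ref{G}) gives $xU_1'(x)\le Cx^pe^{\eps|\ln(x/k_n)|/2}$. In both cases (\ref{dip}) follows.

Take $\eps$ so small that $p\pm\eps\ne0$ and $p+\eps<1$. Let $U_+$ and $U_-$ be the upper and lower parts of $U_1$ at $k_n$. By (\ref{dip}),
\[
U_\pm'(x)\le Ce^{-\eps\alpha\ell_n/2}k_n^{\mp\eps}x^{p\pm\eps-1},\qquad x>0.
\]
Normalize $U_\pm$ to vanish at $0$ if $p\pm\eps>0$, and at $\infty$ otherwise. Then (\ref{power}) gives
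\[
|u_\pm(T,x)|\le Ce^{-\eps\alpha\ell_n/2}k_n^{\mp\eps}e^{\lambda(p\pm\eps)T}x^{p\pm\eps}.
\]
Let $T_n=(\ln k_n)/w+O(1)$, so that $T_n\asymp\ell_n$. Since $\lambda(p\pm\eps)\mp\eps w=\lambda(p)+o(\eps)$, we can fix $\eps$ and $\eps_0>0$, independently of the $O(1)$ term, such that
\[
|u_+(T_n,x)|+|u_-(T_n,x)|+|u_2(T_n,x)|\le Ce^{(\lambda(p)-2\eps_0)T_n},\qquad 1/6\le x\le1.
\]
Applying (\ref{sandwich}) with three equal weights, we obtain
\[
u_x(T_n,1)\le2\big(u(T_n,1)-u(T_n,1/2)\big)\le Ce^{(\lambda(p)-2\eps_0)T_n}.
\]
If the turnpike property held, its exponent would be $p$ by Step 2. Take $\tau$ from Lemma \ref{necess} for $\eps_0$, and choose the $T_n$ to be multiples of $\tau$. This gives a contradiction. \qed

\medskip
We turn to portfolios. Fix the initial wealth $x$ and the initial regime. We call a family of strategies $\pi^T$ {\it nearly optimal} if its loss in terms of initial capital tends to zero, that is,
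\[
E[U(xX_T^{\pi^T})]\ge u(T,x-\eps_T)\qquad\mbox{for some }\eps_T\to0.
\]
Optimal strategies, when they exist, have this property.

\begin{theorem}\label{portfolio}
Let Assumptions \ref{market} and \ref{utility} hold. Suppose that one of the cases (I)--(III) occurs and that the corresponding condition in Theorem \ref{main} is satisfied. Then, for every nearly optimal family and every $t>0$,
\[
\int_0^t|\pi^T_s-\pi_{\hat p}(\xi_s)|^2ds\to0\quad\mbox{in $P$-probability as }T\to\infty.
\]
\end{theorem}

\noindent{\it Proof.} We keep the notation of the previous proof. Every sequence of horizons is now good.

{\it Step 1: a bound on $\bar u_T$ that is uniform in $T$.} Fix a small $\eps>0$. There is $\eps_1>0$ such that, for large $T$,
\[
2^{p-1-\eps}\le\frac{\partial_xu_1(T,2a,i)}{\partial_xu_1(T,a,i)}\le2^{p-1+\eps}\qquad\mbox{if }|\ln a|\le2\eps_1T.
\]
Otherwise we could find a sequence with $\ln a=o(T)$ that contradicts Theorem \ref{ratio}. Iterating from $a=1$ gives
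\[
a\,\partial_xu_1(T,a,i)\le Cm_T(i)\,\omega_{p,\eps}(a)
\]
for $|\ln a|\le\eps_1T$. For $|\ln a|>\eps_1T$ and $\eps'<\eps$, estimate (\ref{upper}) bounds the left side by
\[
Ce^{(\lambda(p)+\eps'-(\eps-\eps')\eps_1)T}\omega_{p,\eps}(a).
\]
Taking $\eps'$ small, we see that the same inequality holds there. Integrate it, and use (\ref{small}) and (\ref{sandwich}) with equal weights. We obtain exponents $\beta_0<0<\beta_1<1$ such that, for large $T$,
\begin{equation}\label{potter}
|\bar u_T(a,i)|\le C(a^{\beta_0}+a^{\beta_1}),\qquad a>0.
\end{equation}

{\it Step 2: convergence of wealth at a fixed date.} Fix $\tau>t$, and write $X=X^{\pi^T}$ and $N=X/\hat X$. It suffices to argue along a subsequence on which the weights
\[
\mu_T(j)=m_{T-\tau}(j)/\max_km_{T-\tau}(k)
\]
converge to some $\mu(j)$. These limits are nonnegative and not all zero. Near optimality and (\ref{DPP}) give, for every $\eta>0$,
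\[
E\big[\mu_T(\xi_\tau)\,\bar u_{T-\tau}(x(X_\tau+\eta\hat X_\tau),\xi_\tau)\big]\ge E\big[\mu_T(\xi_\tau)\,\bar u_{T-\tau}((x-\eps_T)\hat X_\tau,\xi_\tau)\big].
\]
The wealth arguments on both sides have bounded moments of every order below $1$, including negative orders. By (\ref{ubar}), (\ref{potter}) and uniform integrability, we may replace $\mu_T\bar u_{T-\tau}$ by $\mu\varphi_p$ with an error $o(1)$.

Let $\tilde P$ be the probability with density proportional to $\mu(\xi_\tau)\hat X_\tau^p$. The identity $\varphi_p(aa')=\varphi_p(a)+a^p\varphi_p(a')$ now gives
\[
\liminf_{T\to\infty}\tilde E[\varphi_p(N_\tau+\eta)]\ge0.
\]
The density process of $\tilde P$ is the process (\ref{super}) for $X=\hat X$, multiplied by a nonnegative martingale of the chain. As in Lemma \ref{pair}, $N$ is therefore a $\tilde P$-supermartingale. Hence
\[
\limsup_{T\to\infty}\tilde E\big[N_\tau+\eta-1-\varphi_p(N_\tau+\eta)\big]\le\eta.
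\]
The function $a-1-\varphi_p(a)$ is convex and nonnegative, and it vanishes only at $a=1$. As $\eta$ is arbitrary, $N_\tau\to1$ in $\tilde P$-probability.

{\it Step 3: convergence of portfolios.} By Lemma \ref{sqrt}, $\tilde E[N_\tau^{1/2}\exp([\ln N]^c_\tau/8)]\le1$. Since $N_\tau\to1$, this forces
\[
[\ln N]_\tau^c=\int_0^\tau|\sigma_{\xi_s}^\top(\pi_s^T-\pi_p(\xi_s))|^2ds\to0
\]
in $\tilde P$-probability. The chain is irreducible and $t<\tau$, so $\tilde P$ and $P$ are equivalent on ${\cal F}_t$. The matrices $\sigma_i$ are nonsingular, and the theorem follows. \qed

\medskip
The next example shows that the growth assumption of Guasoni et al.\ (2014), a deterministic lower bound on the bank account, cannot be weakened to almost sure growth.

\begin{example}\label{exgrowth}{\rm
Take a market without jumps or constraints, so that $\pi_p(i)=(\sigma_i\sigma_i^\top)^{-1}b_i/(1-p)$. Suppose that $r_1<0$ and that the stationary mean of the interest rate is positive. The bank account then grows exponentially almost surely, and the first regime may be as rare as we please.

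The derivative $\lambda'(0)$ is the stationary mean of $g_i(0,\pi_0(i))\ge r_i$, so $-\infty<p_*<0$. Let $p<p_*$ and
\[
U'(x)=\min(x^{-1/2},x^{p-1}).
\]
This utility is $C^1$ and strictly concave, satisfies the Inada conditions, and is a power utility with exponent $p$ on $[1,\infty)$. Since $p_\infty=p$ and $p_0=1/2$, it belongs to case (I). The optimal portfolios converge to $\pi_{p_*}$ and not to $\pi_p$. However risk averse the investor is at high wealth, the limiting relative risk aversion is $1-p_*$.
}\end{example}

\section{Convergence Rate in the Black--Scholes Market}

In this section there is one regime and one stock, without jumps or constraints, and $\sigma>0$ and $\theta=b/\sigma>0$. Assumption \ref{market} holds for every $r$. We have
\[
\pi_p=\frac\theta{\sigma(1-p)},\qquad\lambda(p)=pr+\frac{p\,\theta^2}{2(1-p)}.
\]
For $r<0$ this gives
\[
1-p_*=\frac\theta{\sqrt{-2r}},\qquad\pi_{p_*}=\frac{\sqrt{-2r}}\sigma,
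\]
and the equality in (\ref{tie}) becomes $(1-p_0)(1-p_\infty)=(1-p_*)^2$.

The market is complete, so we can use the dual representation as in Bian and Zheng (2015). Let $I(y)=-V'(y)$, which for almost every $y$ is the length of the interval $\{x:U'(x)>y\}$. The wealth at which the marginal value equals $e^{-z}$ is
\begin{equation}\label{heat}
\Psi(T,z)=\frac{e^{-rT}}{\theta\sqrt{2\pi T}}\int_{-\infty}^\infty I(e^{-s})\exp\Big(-\frac{(s-z-(r-\theta^2/2)T)^2}{2\theta^2T}\Big)ds.
\end{equation}
This function is smooth and strictly increasing in $z$, and
\begin{equation}\label{A}
\frac{A(T,x)}x=\frac\theta\sigma\,\partial_z\ln\Psi(T,z),\qquad\mbox{where }\Psi(T,z)=x.
\end{equation}
If $x$ is above the range of $\Psi(T,\cdot)$, the investor can reach satiation without risk, and we set $A(T,x)=0$.

\begin{lemma}\label{equiv}
The turnpike property holds with exponent $p$ if and only if (\ref{classical}) holds for all $x>0$.
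\end{lemma}

\noindent{\it Proof.} Let $z_T(x)=-\ln u_x(T,x)$. By (\ref{heat}), $\ln\Psi(T,z)+z^2/(2\theta^2T)$ is the logarithm of a Laplace transform, so it is convex in $z$.

If (\ref{TP}) holds, then $\ln\Psi(T,z_T(1)+s)+s^2/(2\theta^2T)\to s/(1-p)$. These functions are convex in $s$, so their derivatives converge locally uniformly. By (\ref{A}) this gives (\ref{classical}).

Conversely, assume (\ref{classical}) and let $x_1<x_2$. The function $\partial_z\ln\Psi+z/(\theta^2T)$ is nondecreasing, and $\partial_z\ln\Psi\to1/(1-p)$ at both $z_T(x_1)$ and $z_T(x_2)$. The limit at $z_T(x_1)$ shows that $z_T(x_2)-z_T(x_1)$ stays bounded. Hence $\partial_z\ln\Psi\to1/(1-p)$ uniformly between the two points, and integration gives (\ref{TP}). \qed

\medskip
Outside the tie (\ref{tie}), Theorem \ref{main} thus decides for every $r$ whether the pointwise limit (\ref{classical}) holds. In the interior of case (I) we can also find the exact error.

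\begin{theorem}\label{rate}
In the Black--Scholes market let $r<0$, and let $U$ satisfy Assumption \ref{utility} with $p_\infty<p_*<p_0$. Set $\gamma_*=\sqrt{-2r}/\theta$ and
\[
\Gamma(\gamma)=\frac1\gamma\int_0^\infty U'(a)^\gamma da,\qquad
x_U=\frac{\Gamma(\gamma_*)}{\theta\sqrt{2\pi}}\exp\Big(-\frac{\gamma_*\Gamma'(\gamma_*)}{\Gamma(\gamma_*)}\Big).
\]
Then, for every $x>0$, as $T\to\infty$,
\[
\frac{A(T,x)}x=\frac{\sqrt{-2r}}\sigma-\frac{\ln(x\sqrt T/x_U)}{\sigma\sqrt{-2r}\;T}+o(1/T).
\]
\end{theorem}

\noindent{\it Proof.} Since $\gamma_*=1/(1-p_*)$ and $p_\infty<p_*<p_0$, the function $\Gamma$ is finite and positive near $\gamma_*$. By Fubini's theorem, $\Gamma(\gamma)=\int I(e^{-s})e^{-\gamma s}ds$. Let
\[
\Gamma_T(\gamma)=\int_{-\infty}^\infty I(e^{-s})e^{-\gamma s-s^2/(2\theta^2T)}ds.
\]
By dominated convergence, $\Gamma_T\to\Gamma$ and $\Gamma_T'\to\Gamma'$ uniformly near $\gamma_*$.

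In (\ref{heat}) put $\gamma=-(z+(r-\theta^2/2)T)/(\theta^2T)$. As $-r=\gamma_*^2\theta^2/2$, we get
\begin{equation}\label{saddle}
\Psi=\frac{\Gamma_T(\gamma)}{\theta\sqrt{2\pi T}}\,e^{(\gamma_*^2-\gamma^2)\theta^2T/2},\qquad
\partial_z\ln\Psi=\gamma-\frac{\Gamma_T'(\gamma)}{\theta^2T\,\Gamma_T(\gamma)}.
\end{equation}
For small $\eps>0$, $\Psi$ tends to $0$ at $\gamma_*+\eps$ and to $\infty$ at $\gamma_*-\eps$. By monotonicity, the root $\gamma$ of $\Psi=x$ tends to $\gamma_*$. Taking logarithms in the equation $\Psi=x$ then gives
\[
\gamma=\gamma_*+\frac1{\gamma_*\theta^2T}\ln\frac{\Gamma(\gamma_*)}{x\theta\sqrt{2\pi T}}+o(1/T).
\]
Substituting this into the second formula in (\ref{saddle}) and using (\ref{A}) completes the proof. \qed

\begin{example}{\rm
Bian and Zheng (2015) show that the turnpike property fails for $U(x)=x\wedge H$ and for $U(x)=1-e^{-x}$ when $r>0$. Both utilities have $p_\infty=-\infty$ and $p_0=1$, so they belong to case (I) in every market satisfying Assumption \ref{market}. They have the turnpike property exactly when some interest rate is negative.

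In Theorem \ref{rate} we have $\Gamma(\gamma)=H/\gamma$ for the first utility and $\Gamma(\gamma)=\gamma^{-2}$ for the second. With $r=-0.01$ and $\sigma=0.2$, both investors hold in the limit about $71\%$ of their wealth in the stock, whatever the size of the positive risk premium.
}\end{example}

\begin{example}\label{extie}{\rm
Bian and Zheng (2015) solve the problem with $V(y)=y^{-3}/3+y^{-1}$ in closed form. Their computation is valid for every $r$ and gives
\[
A(T,x)=\frac\theta\sigma\Big(4x-\frac{4x}{1+\sqrt{1+4xe^{(r+4\theta^2)T}}}\Big).
\]
Here $p_0=1/2$ and $p_\infty=3/4$. For $r>-4\theta^2$ we are in case (II), and the limit is $4\theta x/\sigma$. For $r<-4\theta^2$ we are in case (III), and the limit is $2\theta x/\sigma$. The value $r=-4\theta^2$ is the tie (\ref{tie}). There $A(T,x)$ does not depend on $T$ and is not linear in $x$, so the turnpike property fails.
}\end{example}

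\begin{remark}{\rm
The following interpretation is not used in the proofs. Put $z=\ln x$, $\Pi=1+xu_{xx}/u_x$ and $g(p)=r+\theta^2/(2(1-p))$. Differentiating the HJB equation $u_T=xu_x\,g(\Pi)$ gives the viscous conservation law
\[
\Pi_T=\lambda(\Pi)_z+g(\Pi)_{zz}.
\]
When it is finite, $\hat p$ is the value at $z=0$ of the entropy solution of $\Pi_T=\lambda(\Pi)_z$ with left state $p_0$ and right state $p_\infty$. In cases (II) and (III) the wave moves away and leaves one of the two states behind. In case (I) a rarefaction fan covers $z=0$, and one sees the state $p_*$ with zero speed. The tie is a standing shock.
}\end{remark}

\section{Conclusions}

We have studied the turnpike property without a growth assumption, for concave utilities with power bounds in constrained regime-switching jump-diffusion markets. Outside the tie (\ref{tie}), Theorem \ref{main} says exactly when the value function becomes a power function, and Theorem \ref{portfolio} shows that nearly optimal portfolios then converge. The limit may be set by preferences at high wealth, by preferences at low wealth, or by the market alone. In the interior of the last case, the Black--Scholes error has order $T^{-1}\ln T$, in contrast with the exponential rates known for the classical turnpike.

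Some questions are not settled here. We have not described the possible limits in the tie, and we have no convergence rate beyond the Black--Scholes market. The proofs also use a nondegenerate Brownian part and the independence of the regime from the price noise. They therefore do not cover pure jump markets or markets with intertemporal hedging demands.

\begin{thebibliography}{99}

\bibitem{ATW} Arnaudon, M., Thalmaier, A., Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. {\it Bull. Sci. Math.} 130, 223--233.

\bibitem{BZ15} Bian, B., Zheng, H. (2015). Turnpike property and convergence rate for an investment model with general utility functions. {\it J. Econom. Dynam. Control} 51, 28--49. arXiv:1409.7802.

\bibitem{BZ19} Bian, B., Zheng, H. (2019). Turnpike property and convergence rate for an investment and consumption model. {\it Math. Financ. Econ.} 13, 227--251. arXiv:1808.04265.

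\bibitem{Bis} Bismut, J.-M. (1981). Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions. {\it Z. Wahrsch. Verw. Gebiete} 56, 469--505.

\bibitem{BS} Brannath, W., Schachermayer, W. (1999). A bipolar theorem for $L^0_+(\Omega,{\cal F},P)$. {\it S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, 349--354.

\bibitem{Br} Browne, S. (1999). Reaching goals by a deadline: digital options and continuous-time active portfolio management. {\it Adv. Appl. Probab.} 31, 551--577.

\bibitem{CE} Chung, K.L., Erd\H os, P. (1951). Probability limit theorems assuming only the first moment I. {\it Mem. Amer. Math. Soc.} 6.

\bibitem{CH} Cox, J., Huang, C. (1992). A continuous-time portfolio turnpike theorem. {\it J. Econom. Dynam. Control} 16, 491--507.

\bibitem{DRB} Dybvig, P., Rogers, L.C.G., Back, K. (1999). Portfolio turnpikes. {\it Rev. Financ. Stud.} 12, 165--195.

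\bibitem{GZ} Geng, T., Zariphopoulou, T. (2017). Temporal and spatial turnpike-type results under forward time-monotone performance criteria. arXiv:1702.05649.

\bibitem{GKRX} Guasoni, P., Kardaras, C., Robertson, S., Xing, H. (2014). Abstract, classic, and explicit turnpikes. {\it Finance Stoch.} 18, 75--114.

\bibitem{HNS} Hata, H., Nagai, H., Sheu, S.-J. (2010). Asymptotics of the probability minimizing a ``down-side'' risk. {\it Ann. Appl. Probab.} 20, 52--89.

\bibitem{HZ} Huang, C., Zariphopoulou, T. (1999). Turnpike behavior of long-term investments. {\it Finance Stoch.} 3, 15--34.

\bibitem{HR} Huberman, G., Ross, S. (1983). Portfolio turnpike theorems, risk aversion, and regularly varying utility functions. {\it Econometrica} 51, 1345--1362.

\bibitem{KS} Kramkov, D., Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. {\it Ann. Appl. Probab.} 9, 904--950.

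\bibitem{Nutz} Nutz, M. (2012). Power utility maximization in constrained exponential L\'evy models. {\it Math. Finance} 22, 690--709.

\bibitem{Pham} Pham, H. (2003). A large deviations approach to optimal long term investment. {\it Finance Stoch.} 7, 169--195.

\bibitem{St} Stutzer, M. (2003). Portfolio choice with endogenous utility: a large deviations approach. {\it J. Econometrics} 116, 365--386.

\bibitem{Ya} Yamamichi, H. (2025). Convergence rates for portfolio turnpikes in stochastic factor models. arXiv:2512.00346.

\end{thebibliography}

\end{document}
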